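# How Safe Can Expected Improvement Be? A Phase Transition for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) was brought to contextual bandits partly as a safe way to explore: it should only play arms with a real chance of improving on the estimated best. We determine how far any algorithm can keep this promise. Call a round $\kappa$-safe if the played arm is within $\kappa$ posterior standard deviations of the incumbent. For linear rewards in dimension $d$, with $K$ arms and contexts fixed in advance, there is a phase transition at $\kappa=(d\log K)^{1/4}$, up to logarithmic factors. Below it, every safe algorithm has linear regret, and we determine the minimax regret when a limited number of unsafe rounds is allowed. Above it, the minimax regret over $T$ rounds is $\tilde\Theta(d\sqrt{T\log K}/\kappa)$ until $\kappa$ reaches order $\sqrt d$. One polynomial-time EI algorithm is optimal in both regimes. The threshold rises to $\sqrt d$ when contexts depend on past rewards, and it remains polynomial in $d$ even for i.i.d. contexts.

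## 1 Introduction

A contextual bandit algorithm must sometimes play an arm that does not look best. When arms are medical treatments, this is defensible only while there is real uncertainty about which treatment is better, a principle known as equipoise [7]. Purely greedy play works when contexts are diverse enough [4], but not in general.

Tran-The et al. [17] introduced EI to contextual bandits and motivated it by this concern, since EI favors arms that are likely to improve on the incumbent. However, their regret bound for LinEI multiplies the posterior standard deviation by about $\sqrt d$, as do the bounds for LinUCB [1] and LinTS [2]. With this inflation, the played arm may have posterior probability $e^{-\Omega(d)}$ of improving on the incumbent. Their experiments use no inflation, and their theorem does not cover that case.

We therefore ask whether an algorithm can learn while playing only arms that the actual posterior considers plausible. Our contributions are the following, with $k=\lfloor\log_2K\rfloor$.

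- **The threshold.** Safe learning becomes possible at $\kappa_\star=(dk)^{1/4}$, up to logarithmic factors. Every algorithm with sublinear regret must, on some instance, play an arm whose probability of improvement is $e^{-\Omega(\sqrt{dk})}$.
- **The optimal regret on both sides.** Below the threshold, a budget of $M$ unsafe rounds gives regret $\tilde\Theta(T\min\{1,\sqrt{dk}/(\kappa\sqrt M)\})$. Above it, no unsafe round is needed and the regret is $\tilde\Theta(d\sqrt{kT}/\kappa)$. Theorem 4.3 gives the exact ranges.
- **An optimal algorithm.** SafeEI attains both rates in polynomial time.
- **Other context models.** Against the reward-adaptive adversary of [17], no algorithm can avoid the $\sqrt d$ inflation. For i.i.d. contexts, safety at level $d^{1/12}$ already forces linear regret.

Earlier impossibility results of this kind concern one algorithm [8], or a design chosen by an adversary who sees the rewards [10]. We show that safety itself forces every algorithm to bias the posterior that defines safety.

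## 2 Problem Setting

In round $t=1,\dots,T$, the agent sees $x_{1,t},\dots,x_{K,t}\in\mathbb R^d$, plays $a(t)$, and receives
$$r_t=x_t^\top\theta^*+\xi_t,\qquad x_t:=x_{a(t),t}.$$
We assume that $\|x_{i,t}\|\le1$, that $\|\theta^*\|\le1$, and that the $\xi_t$ are independent $\mathcal N(0,1)$. Unless stated otherwise, contexts are *oblivious*: an instance consists of $\theta^*$ and a fixed context sequence.

**Posterior and Incumbent.** The prior $\mathcal N(0,I)$ gives the posterior $\mathcal N(\hat\theta_t,X(t)^{-1})$, where
$$X(t)=I+\sum_{l<t}x_lx_l^\top,\qquad \hat\theta_t=X(t)^{-1}\sum_{l<t}x_lr_l.$$
As in [17], let $s_{i,t}=\|x_{i,t}\|_{X(t)^{-1}}$, and let $r_t^+=\max_ix_{i,t}^\top\hat\theta_t$ be the incumbent.

**Definition 2.1.** Round $t$ is *$\kappa$-safe* if
$$r_t^+-x_t^\top\hat\theta_t\le\kappa\,s_{a(t),t}.\tag{1}$$
An algorithm is *$(\kappa,M)$-safe* if, on every instance, with probability at least $0.9$, at most $M$ rounds violate (1). It is *$\kappa$-safe* if this holds with $M=0$.

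Condition (1) says that the mean reward of the played arm reaches the incumbent with posterior probability at least $\Phi(-\kappa)$. The algorithm is otherwise unrestricted.

**Performance Measure.** The regret is $R(T)=\sum_t(\max_ix_{i,t}^\top\theta^*-x_t^\top\theta^*)$. Let $\mathcal R(\kappa,M)$ be the smallest worst-case expected regret of a $(\kappa,M)$-safe algorithm.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We assume $1\le k<d$ and $T\ge Cd^3$. A tilde hides powers of $\ln T$ only.

## 3 The SafeEI algorithm for linear bandits

Least squares is biased because the design depends on the reward noise. SafeEI limits this dependence by using only blurred rewards. It also estimates the remaining bias, so that it can tell when the posterior should be overruled.

**Noisy Copies.** Fix $\sigma\ge1$ and let $J=\lceil\log_2T\rceil$. From $r_t$ and independent standard Gaussians $g_t^0,\dots,g_t^J$, form
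$$y_t^j=r_t+\sqrt{\sigma^2-1}\,g_t^0+\sigma\sqrt J\Big(g_t^j-\frac1J\sum_{l=1}^Jg_t^l\Big),\qquad j=1,\dots,J.\tag{2}$$
Computing covariances shows that the errors $\zeta_t^j=y_t^j-x_t^\top\theta^*$ are independent $\mathcal N(0,J\sigma^2)$. We view $y^j$ and $\zeta^j$ as vectors in $\mathbb R^T$.

**Regression Weights.** Let $w_{i,t}\in\mathbb R^T$ have $l$-th entry $x_l^\top X(t)^{-1}x_{i,t}/s_{i,t}$ for $l<t$, and zero otherwise. Set $w_{i,t}=0$ if $s_{i,t}=0$. Then $\|w_{i,t}\|\le1$, and $s_{i,t}\langle w_{i,t},y\rangle$ is the ridge prediction for arm $i$ from responses $y$.

**Expected Improvement.** Given estimates $\mu_i$ and a scale $v$, put $\mu^+=\max_i\mu_i$ and
$$\alpha_i^{EI}=\mathbb E_{G\sim\mathcal N(0,1)}\max\{0,\mu_i+vs_iG-\mu^+\}.$$
The *EI arm* maximizes $\alpha_i^{EI}$ among the arms with $\mu^+-\mu_i\le vs_i$. This restriction is a scale-free version of the threshold in LinEI.

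### 3.1 Proposed SafeEI Algorithm

For $\delta\in(0,1)$, set
$$\ell=\ln\tfrac{12KTJ}\delta,\quad \ell_0=\ln\tfrac{12T}\delta,\quad\eta=\sigma\sqrt{32J\ell},\quad\beta=J\eta+1,\quad\gamma=6\ell_0\sqrt d/\sigma.$$

**Algorithm 1** (SafeEI)

**Input:** $\sigma\ge1$, a tolerance $\epsilon\ge0$, and $\delta$. Initialize $u_1=\dots=u_{J-1}=0\in\mathbb R^T$. In each round, omitting the index $t$:

1. For $j=1,\dots,J-1$: while some arm has $|\langle w_i,y^{j+1}-y^j-u_j\rangle|>\eta$, take the first such arm and add $\pm\eta w_i$ to $u_j$, with the sign of this inner product. We call this a *repair at level $j$*.
2. For each arm, compute
$$m_i^j=s_i\Big\langle w_i,\;y^1+\sum_{l<j}u_l\Big\rangle,\qquad m_i=m_i^J,\qquad \hat b_i=\frac1{\sigma^2}\Big(\frac1J\sum_{j=1}^Jm_i^j-m_i\Big).$$
3. If $\hat b_i\ge-\epsilon-2\beta s_i$, set $\mu_i=m_i+\hat b_i$. Otherwise set $\mu_i=m_i$ and call arm $i$ *overruled*.
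4. Play the EI arm for $(\mu_i)$ with $v=6\beta$. Observe the reward and form the copies (2).

Here $m_i$ estimates the true mean reward, while $m_i+\hat b_i$ estimates the posterior mean. The algorithm follows the posterior unless the posterior underrates an arm by more than $\epsilon$.

### 3.2 Theoretical Analysis

Let $\tilde\theta_t$ be the ridge estimate from the averaged responses $\frac1J\sum_jy^j$. Write
$$f_{i,t}=x_{i,t}^\top\theta^*,\qquad\hat f_{i,t}=x_{i,t}^\top\hat\theta_t,\qquad b_{i,t}=\sigma^{-2}x_{i,t}^\top(\tilde\theta_t-\theta^*).$$

**Lemma 3.1.** *With probability at least $1-\delta$, there are at most $JT$ repairs, $\sum_tb_{a(t),t}^2\le\gamma^2$, and for every arm in every round,*
$$|m_i-f_i|\le\beta s_i,\quad|\hat b_i-b_i|\le2\beta s_i,\quad|\hat f_i-f_i-b_i|\le\beta s_i,\quad|b_i|\le\gamma s_i.$$

**Theorem 3.2.** *With probability at least $1-\delta$, SafeEI runs in time polynomial in $d,K,T$, and:*

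1. *every round is $(16\beta+\gamma)$-safe;*
2. *if $\epsilon>0$, all but at most $\gamma^2/\epsilon^2$ rounds are $16\beta$-safe;*
3. $R(T)\le15\beta\sqrt{2dT\ell_0}+\gamma\sqrt T+\epsilon T.$

The proofs are in Section A. For $\delta=1/T$ and $\Lambda=C\ln^2T$,
$$16\beta\le\Lambda\sigma\sqrt k,\qquad\gamma\le\Lambda\sqrt d/\sigma.\tag{3}$$
More blurring increases the first quantity and decreases the second. They balance at $\Lambda(dk)^{1/4}$.

## 4 Lower bounds for all safe algorithms

### 4.1 Regret Analysis

**Theorem 4.1.** *If $1\le\kappa\le c\kappa_\star$ and $0\le M\le cT/k$, then*
$$\mathcal R(\kappa,M)\ge cT\min\Big\{1,\ \frac{\sqrt{dk}}{\max\{\kappa,\sqrt k\}\sqrt M}\Big\}.$$
*If contexts may depend on past rewards, then for $K=2$ and $1\le\kappa\le c\sqrt d$, every $\kappa$-safe algorithm has worst-case expected regret at least $cT$.*

**Theorem 4.2.** *If $\kappa_\star\le\kappa\le c\sqrt d$, then $\mathcal R(\kappa,0)\ge c\,d\sqrt{kT}/\kappa$.*

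*Moreover, let $K=2$ and $1\le\rho\le c\sqrt d$. An algorithm with worst-case expected regret at most $\rho\sqrt{dT}$ is not $(c\sqrt d/\rho,\ cT/\rho^4)$-safe.*

Both theorems are proved in Section B. Together with Theorem 3.2, they give the main result.

**Theorem 4.3 (phase transition).** *Let $\kappa_\star=(dk)^{1/4}$ and $\Lambda=C\ln^2T$.*

*(a) If $1\le\kappa\le c\kappa_\star$, then $\mathcal R(\kappa,0)=\Theta(T)$.*

*(b) If $\Lambda\sqrt k\le\kappa\le c\kappa_\star$ and $1\le M\le kT/\kappa^4$, then*
$$\mathcal R(\kappa,M)=\tilde\Theta\Big(T\min\Big\{1,\frac{\sqrt{dk}}{\kappa\sqrt M}\Big\}\Big).$$

*(c) If $\kappa\ge2\Lambda\kappa_\star$, then $\mathcal R(\kappa,0)=\tilde O\big(\sqrt{dkT}\max\{1,\sqrt d/\kappa\}\big)$. If also $\kappa\le c\sqrt d$, then*
$$\mathcal R(\kappa,0)=\tilde\Theta\big(d\sqrt{kT}/\kappa\big).$$

*Proof.* Theorems 4.1 and 4.2 give the lower bounds. The greedy algorithm is $0$-safe and has regret at most $2T$. For the remaining upper bounds, use Theorem 3.2 with $\delta=1/T$ and (3).

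For (b), take $\sigma=\kappa/(\Lambda\sqrt k)$ and $\epsilon=\gamma/\sqrt M$. SafeEI is then $(\kappa,M)$-safe with regret $\tilde O\big(\kappa\sqrt{dT}+\sqrt{dk}\,T/(\kappa\sqrt M)\big)$. The second term dominates when $M\le kT/\kappa^4$.

For (c), take $\sigma=\max\{1,2\Lambda\sqrt d/\kappa\}$ and $\epsilon=0$. Both quantities in (3) are at most $\kappa/2$, and the regret is $\tilde O(\sigma\sqrt{dkT})$. $\square$

Patients are often modelled as i.i.d. draws from a population. This does not remove the obstruction, as we prove in Section C.

**Theorem 4.4.** *For $K=3$ and all large $d$, there is a context distribution with the following property. For every $T\ge d^6$, any algorithm that is $d^{1/12}$-safe under i.i.d. contexts from this distribution has $\mathbb E R(T)\ge T/(5d^5)$ for some $\theta^*$.*

In particular, safety at level $\mathrm{polylog}(dT)$ is incompatible with regret $\mathrm{poly}(d)\,T^{1-c}$.

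**Remark 1.** LinUCB with radius $v$ is $v$-safe. By the computation in Lemma C.6 of [17], LinEI with scale $v\le1$, the range used in their experiments, is $\sqrt{6\ln T}$-safe. It therefore has linear worst-case regret with two arms whenever $Cd^3\le T\le e^{c\sqrt d}$.

**Remark 2.** The proofs of Theorems 4.1 and 4.2 still apply if $s_{a(t),t}$ in (1) is replaced by the sum of the standard deviations of the played and incumbent arms. They thus cover LinTS, and also safety defined by the posterior probability that one arm beats the other.

### 4.2 Technical Challenges

A lower bound for all algorithms cannot compute the bias of a given sampling rule. An algorithm may randomize, split its data, or try to cancel its bias.

We add one common coordinate to all arms and use a Gaussian score identity. To first order, the bias in that coordinate is a negative multiple of the reward earned, however the reward was earned. Safety forces the algorithm to earn reward, so it forces the bias. An optimal arm along the common coordinate then looks unsafe and cannot be played.

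With i.i.d. contexts, a second difficulty is that continued sampling removes the bias. We use a temporary bias as a clock. It forces the algorithm to sample a second group of coordinates for a limited time. Safety then forbids sampling that group again, so the bias created there is permanent.

## 5 Related Works and Discussion

**Linear Contextual Bandits.** Without a safety constraint, the minimax regret for oblivious contexts is $\tilde\Theta(\sqrt{dkT})$ [5, 12]. For reward-adaptive contexts and $K\ge d$, Jin [9] proved that it is $\tilde\Theta((dk)^{1/4}\sqrt{dT})$. This is also our rate at the threshold, so the strongest attainable safety costs as much as facing an adaptive adversary.

**Inflation and Selection Bias.** The closest work is Hamidi and Bayati [8], who show that uninflated LinTS can have linear regret. The idea of adding up small selection biases and then presenting a trap arm comes from that work. Lattimore [10] shows that adversarial adaptive designs require confidence widths of order $\sqrt d$, and the adaptive part of Theorem 4.1 is close in spirit. Banihashem et al. [3] study learning failures of agents confined to confidence intervals in non-contextual bandits. Using Stein's identity to study bias in sequential designs goes back at least to Woodroofe [18].

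**Adaptive Data Analysis.** SafeEI builds on Gaussian data fission [11], noise addition against adaptive bias [14, 16], and description-length arguments for checking a guess against a holdout [6, 15]. Repairs recorded by round, arm and sign also appear in [9]. Fourth-root rates and fingerprinting lower bounds arise for adaptive queries as well [13, 16].

## 6 Conclusion

We determined, up to logarithmic factors, how safe a linear contextual bandit algorithm can be and what that safety costs. An EI algorithm attains the optimum. The results assume Gaussian noise and the standard ridge posterior. For i.i.d. contexts the exponent is not settled: with three arms, we only locate the threshold between $d^{1/12}$ and $\tilde O(d^{1/4})$.

# Supplementary Material

## A Regret Analysis for SafeEI Algorithm

### A.1 Auxiliary Results

**Lemma A.1** ([1]). *For any adaptively chosen design, with probability $1-\delta$, for all $t$,*
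$$\Big\|\sum_{l<t}x_l\xi_l\Big\|^2_{X(t)^{-1}}\le\ln\det X(t)+2\ln(1/\delta).$$
*Also, deterministically, $\ln\det X(t)=\sum_{l<t}\ln(1+s_{a(l),l}^2)\le d\ln t$.*

**Lemma A.2.** *The EI arm $a$ satisfies $\max_i(\mu_i+\frac34vs_i)\le\mu_a+2vs_a$.*

*Proof.* The function $z\mapsto\mathbb E\max\{0,z+G\}$ is increasing and convex. At zero it has value $\phi(0)=(2\pi)^{-1/2}$ and slope $1/2$. Hence
$$2\phi(0)vs_i-(\mu^+-\mu_i)\le2\alpha_i^{EI}\le2\phi(0)vs_i,$$
where $3/4\le2\phi(0)\le1$. If $\mu^+-\mu_i\le vs_i$, then $\mu_i+\frac34vs_i\le\mu^++2\alpha_a^{EI}\le\mu^++vs_a$. Otherwise $\mu_i+\frac34vs_i\le\mu^+$. Finally, $\mu^+\le\mu_a+vs_a$. $\square$

### A.2 Proof for Lemma 3.1

Fix the instance. The run of the algorithm is then a function of $\zeta^1,\dots,\zeta^J$, which we may draw in advance. Put $\nu^2=J\sigma^2$.

**Counting the repairs.** Set $\zeta^{J+1}=0$ and $\psi^l=\zeta^{l+1}-\zeta^l$. For the analysis only, run Step 1 also at level $J$, with a vector $u_J$ that tracks $\psi^J$. This has no effect on the algorithm.

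A repair at level $l$ decreases $\|\psi^l-u_l\|^2$ by at least $\eta^2$. If level $l$ makes $N_l$ repairs, its final vector therefore satisfies
$$\eta^2N_l\le2\langle u_l,\psi^l\rangle-\|u_l\|^2\le\|\psi^l\|^2.\tag{4}$$
Let $S_j=\sum_{l\ge j}N_l$. With probability at least $1-\delta/4$, every $|\zeta_t^j|$ is at most $\nu\sqrt{2\ell}$. Since $\eta^2=32\nu^2\ell$, (4) then gives $S_1\le JT/4$.

Fix $j<J$ and condition on $\zeta^1,\dots,\zeta^j$. A *record* $\omega$ is a finite sequence of quadruples (round, level at least $j$, arm, sign). There are at most $2KTJ$ such quadruples.

Define the *replay* of $\omega$ by running levels below $j$ normally and making exactly the listed repairs at the other levels. Levels below $j$ use only $\zeta^1,\dots,\zeta^j$. Steps 2–4 choose the arm using only the design, $y^1$ and the vectors $u_l$. So the final vectors $u_l^\omega$ of the replay are fixed under our conditioning. Put
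$$Y^\omega=\sum_{l>j}\big(2\langle u_l^\omega,\psi^l\rangle-\|u_l^\omega\|^2\big).$$
The linear part involves only $\zeta^{j+1},\dots,\zeta^J$. It is a centered Gaussian with variance at most $16\nu^2\sum_{l>j}\|u_l^\omega\|^2$. Hence $\mathbb Ee^{Y^\omega/(8\nu^2)}\le1$, and
$$\mathbb E\sum_\omega(4KTJ)^{-|\omega|}e^{Y^\omega/(8\nu^2)}\le2.$$
By Markov's inequality, with probability at least $1-\delta/(4J)$, every record satisfies $Y^\omega\le8\nu^2\ell(|\omega|+1)$.

The true record has length $S_j$, and its replay is the true run. By (4), $S_{j+1}\le(S_j+1)/4$. A union bound over $j$ and iteration give
$$S_J\le\tfrac13+JT/4^J<1.$$
Thus, with probability at least $1-\delta/2$, level $J$ makes no repair and $u_J=0$ throughout.

**Accuracy of $m_i$ and $\hat b_i$.** After Step 1, $|\langle w_i,\psi^l-u_l\rangle|\le\eta$ for all $l\le J$. Sum these inequalities over $l\le J$ and use $u_J=0$. This shows that $m_i$ is within $J\eta s_i$ of the noiseless ridge prediction $f_i-x_i^\top X^{-1}\theta^*$. Since $|x_i^\top X^{-1}\theta^*|\le s_i$, we get $|m_i-f_i|\le\beta s_i$.

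Summing instead over $l<j$ shows that $m_i^j$ is within $J\eta s_i$ of $s_i\langle w_i,y^j\rangle$. Hence $\frac1J\sum_jm_i^j$ is within $\beta s_i$ of $x_i^\top\tilde\theta$, and $|\hat b_i-b_i|\le2\beta s_i$.

**The posterior mean.** Let $\bar\zeta=\frac1J\sum_j\zeta^j$ and $\xi'=\xi-\bar\zeta/\sigma^2$. By (2), $\xi'$ is uncorrelated with every $\zeta^j$, so it is independent of the design. Its entries are independent Gaussians of variance at most one. Moreover,
$$\hat f_i-f_i-b_i=s_i\langle w_i,\xi'\rangle-(1-\sigma^{-2})x_i^\top X^{-1}\theta^*.$$
With probability at least $1-\delta/4$, this is at most $(\sqrt{2\ell}+1)s_i\le\beta s_i$ in absolute value for all arms and rounds.

**Size of the bias.** Let $Q_t=\|\tilde\theta_t-\theta^*\|^2_{X(t)}$, $A_t=\sigma^2b_{a(t),t}$ and $s_t=s_{a(t),t}\le1$. The Sherman–Morrison formula gives
$$Q_{t+1}=Q_t+\frac{2A_t\bar\zeta_t+s_t^2\bar\zeta_t^2-A_t^2}{1+s_t^2}.$$
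Here $\bar\zeta_t\sim\mathcal N(0,\sigma^2)$ is independent of the past. Put $c_t=A_t/(1+s_t^2)$. Ville's inequality and a Gaussian tail bound show that, with probability at least $1-\delta/4$, for all $t$,
$$2\sum_{l\le t}c_l\bar\zeta_l\le\frac12\sum_{l\le t}c_l^2+4\sigma^2\ell_0,\qquad\bar\zeta_t^2\le2\sigma^2\ell_0.$$
Lemma A.1 gives $\sum_ts_t^2/(1+s_t^2)\le d\ell_0$. Since $Q_1\le1$,
$$Q_{t+1}+\frac14\sum_{l\le t}A_l^2\le1+4\sigma^2\ell_0+2\sigma^2d\ell_0^2\le\frac{\sigma^4\gamma^2}4.$$
This yields both $|b_i|\le\gamma s_i$ and $\sum_tb_{a(t),t}^2\le\gamma^2$. $\square$

### A.3 Proof for Theorem 3.2

Work on the event of Lemma 3.1, which also bounds the running time. Whether or not an arm is overruled,
$$\mu_i\ge\hat f_i-4\beta s_i,\qquad f_i-\epsilon-3\beta s_i\le\mu_i\le f_i+|b_i|+3\beta s_i.$$
Lemma A.2 with $v=6\beta$ therefore gives, for the played arm $a$,
$$r_t^+\le\mu_a+12\beta s_a,\qquad\max_if_i-f_a\le15\beta s_a+|b_a|+\epsilon.$$
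Sum the second inequality, using Cauchy–Schwarz and $\sum_ts_t^2\le2d\ell_0$. This proves part 3.

If $a$ is not overruled, then $\mu_a\le\hat f_a+4\beta s_a$, so the round is $16\beta$-safe.

If $a$ is overruled, then $\mu_a=m_a\le\hat f_a+(2\beta+\gamma)s_a$, so the round is $(14\beta+\gamma)$-safe. In this case also $b_a<-\epsilon$, which can happen in at most $\gamma^2/\epsilon^2$ rounds. $\square$

## B Analysis of the Lower Bounds

### B.1 Auxiliary Results

Write $Z=X(t)(\hat\theta_t-\theta^*)=\sum_{l<t}x_l\xi_l-\theta^*$.

**Lemma B.1.** *Let $\theta_S^*\sim\mathcal N(0,\tau^2I)$ on a set $S$ of coordinates, with the other coordinates fixed. Suppose that the contexts before round $t$ depend on $\theta_S^*$ only through the history. For every algorithm,*
$$Z_S=(\tau^{-2}-1)\theta_S^*+G,\qquad G=-P\big(\theta_S^*-\mathbb E[\theta_S^*\mid\text{history}]\big),$$
*where $P=X(t)_{SS}+(\tau^{-2}-1)I$. Given the history before round $t$, $G\sim\mathcal N(0,P)$.*

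*Proof.* The conditional law of $\theta_S^*$ is Gaussian with precision $P$, so the gradient of its log-density at $\theta_S^*$ is $G$. Differentiating the prior and likelihood directly gives $\sum_l(x_l)_S\,\xi_l-\theta_S^*/\tau^2$. Equate the two expressions. $\square$

### B.2 The Hard Instances

Let $B=\lfloor(d-1)/k\rfloor$ and $p=Bk\ge(d-1)/2$. We use a coordinate $0$ and the coordinates $S=\{1,\dots,p\}$, split into $B$ blocks of size $k$. Let $n$ be the largest multiple of $10$ not exceeding $T/(5d)$. For a parameter $h\ge1$, set
$$b=\frac{\sqrt p}{200h},\qquad\theta_S^*=\frac{hg}{\sqrt n},\qquad g\sim\mathcal N(0,I_p).$$
We always require $b\ge C_1\max\{1,\kappa\}$ for a large absolute constant $C_1$. In particular, $p$ is large and $h\le\sqrt d$.

An instance has three stages. Arms are duplicated when fewer than $K$ are listed.

1. **Calibration.** The only arm is $e_0$ for $n_0-1$ rounds. Then, for each $j\in S$, the only arm is $e_j$ for $n-1$ rounds.
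2. **Choice.** Each block receives $q$ rounds. The arms are $(\alpha e_0+u/\sqrt k)/\sqrt2$, where $u$ ranges over the $2^k$ sign vectors on that block.
3. **Trap.** In all remaining rounds, the arms are $0$ and $x^\circ$.

We use two sets of parameters.

| Type | $n_0$ | $\theta_0^*$ | $q$ | $\alpha$ | $x^\circ$ |
|---|---|---|---|---|---|
| I | $\lceil4\max\{b^2,M\}\rceil$ | $b/\sqrt{n_0}$ | $n/10$ | $\sqrt{n_0/(nB)}$ | $e_0$ |
| II | $n$ | $1/2$ | $nk/10$ | $0$ | $\frac12(g/\lVert g\rVert-\lambda e_0)$ |

Here $\lambda=2(h\|g\|-b)/\sqrt n$. Type I is used with $M\le cT/k$, which ensures $\alpha\le1$. Type II is used with $M=0$ and $k\ge20$. In both types, the trap lasts at least $T/2$ rounds.

Call $g$ *typical* if $\|g\|_1\ge0.7p$ and $0.99p\le\|g\|^2\le1.01p$. This has probability at least $0.99$. Since $T\ge Cd^3$, a typical $g$ gives $\lambda\in[0,1]$ and an instance satisfying all norm bounds.

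Let $u_t$ be the sign vectors played in the choice stage, and define the *gain* $\Gamma=(qp)^{-1}\sum_tu_t^\top g$. The regret of that stage is
$$\frac{hqp}{\sqrt{2nk}}\Big(\frac{\|g\|_1}p-\Gamma\Big).\tag{5}$$

Let $D=\mathrm{diag}(n_0,n,\dots,n)$, the design matrix after calibration. During and at the end of the choice stage, write
$$V=D^{-1/2}XD^{-1/2}=I+W,\qquad z=D^{-1/2}Z,\qquad E=D^{1/2}(\hat\theta-\theta^*)=V^{-1}z.$$
Thus $W=\sum_t\bar x_t\bar x_t^\top$ over the choice rounds so far, where $\bar x_t=D^{-1/2}x_t$. Let $\bar g$ be the conditional mean of $g$. Lemma B.1 gives
$$z_S=\frac gh-\frac{\theta_S^*}{\sqrt n}+\bar G,\qquad\bar G=-h\bar P(g-\bar g)\sim\mathcal N(0,\bar P),\tag{6}$$
where $\bar P=V_{SS}+(h^{-2}-n^{-1})I\preceq2V_{SS}$.

**Lemma B.2 (gain creates the trap).** *For a $(\kappa,M)$-safe algorithm, the following holds with probability at least $0.85$. The vector $g$ is typical, at most $M$ rounds are unsafe, and $\Gamma\ge1/2$ implies*
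$$R(T)\ge cT\min\{1,b/\sqrt M\}\ \text{ in type I},\qquad R(T)\ge cb\sqrt{dT}\ \text{ in type II}.$$

*Proof.* The first two conditions fail with total probability at most $0.11$. In each type we exclude further events of total probability at most $0.02$. We evaluate $V$, $z$ and $E$ at the end of the choice stage.

**Type I.** Here $\bar x_t=(e_0/\sqrt B+u_t/\sqrt k)/\sqrt{2n}$. Let $\Pi_t$ project onto the block of round $t$. For any vector $v$,
$$(\bar x_t^\top v)^2\le(v_0^2/B+\|\Pi_tv\|^2)/n.$$
Summing over $t$ gives $\|W\|\le1/10$.

Let $y=V^{-1}e_0$, which is determined by the history and has norm at most one. Both $z_0$ and $y_S^\top\bar G$ have second moments bounded by a constant. By (6), outside an event of probability $0.01$,
$$E_0=y^\top z\le y_S^\top g/h+C.$$
Now $V^{-1}=I-W+W^2V^{-1}$ and $g^\top(We_0)_S=\sqrt p\,\Gamma/20$. Hence, for $\Gamma\ge1/2$,
$$y_S^\top g\le-\frac{\sqrt p}{40}+\frac{\|g\|}{100}\le-\frac{\sqrt p}{70}.$$
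For large $C_1$, this gives $E_0\le-2b$, and so $\hat\theta_0\le-b/\sqrt{n_0}$.

Let $\pi=1/(X^{-1})_{00}\ge n_0$. After $j$ trap plays of $e_0$ with total reward $H_j$, its posterior mean divided by its standard deviation is
$$(\pi\hat\theta_0+H_j)/\sqrt{\pi+j}.$$
By Lévy's maximal inequality, with probability at least $0.99$, all $j\le M$ satisfy
$$H_j\le M\theta_0^*+3\sqrt M\le b\sqrt{n_0}/2.$$
The ratio is then less than $-b/3\le-\kappa$. Each of the first $M+1$ plays of $e_0$ would be unsafe, so $e_0$ is played at most $M$ times. The regret is at least $(T/2-M)\,b/\sqrt{n_0}$, as claimed.

**Type II.** Coordinate $0$ decouples, and $|E_0|\le C$ with probability $0.99$. Restrict $V$, $W$ and $E$ to $S$. The matrix $\bar P$ commutes with $V$, so (6) gives
$$g^\top V^{-1}\bar G=\bar g^\top V^{-1}\bar G-\frac1h\chi^\top V^{-1}\chi,\qquad\chi=\bar P^{-1/2}\bar G\sim\mathcal N(0,I).$$
The first term has second moment at most $2p$. Given the history, the quadratic form has mean $\operatorname{tr}V^{-1}$ and variance at most $2p$. By Chebyshev's inequality, outside an event of probability $0.01$,
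$$g^\top E\le\big(g^\top V^{-1}g-\operatorname{tr}V^{-1}\big)/h+C\sqrt p.$$

Since $\operatorname{tr}W=p/20$, we have $\operatorname{tr}V^{-1}\ge0.95p$. Let $\bar u=q^{-1}\sum_tu_t\in[-1,1]^p$, so that $\bar u^\top g=p\Gamma$. By Cauchy–Schwarz and $k\ge20$,
$$W\succeq\frac k{20p}\bar u\bar u^\top\succeq\frac1p\bar u\bar u^\top.$$
For $\Gamma\ge1/2$, the Sherman–Morrison formula then gives
$$g^\top V^{-1}g\le\|g\|^2-p\Gamma^2/2\le0.885p.$$
Therefore $g^\top E/\|g\|\le-12b+C$.

The true mean of $x^\circ$ is $b/(2\sqrt n)$. Its posterior mean is at most $(-11b+C)/(2\sqrt n)\le-b/\sqrt n$, and its standard deviation is at most $1/\sqrt n$. So $x^\circ$ is unsafe, and playing $0$ leaves the posterior unchanged. The regret is at least $Tb/(4\sqrt n)\ge cb\sqrt{dT}$. $\square$

**Lemma B.3 (safety forces gain).** *In type I, let $h\ge C_2\max\{1,\kappa/\sqrt k\}$ for a large absolute constant $C_2$. The probability that $g$ is typical, at most $M$ rounds are unsafe, and $\Gamma<1/2$ is at most $0.01$.*

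*Proof.* Consider a choice round with block projection $\Pi$. From $E=z-WE$ and $|E_0|\le\|z\|$,
$$\|\Pi E\|\le\|\Pi z\|+\tfrac1{20}\big(\|z\|/\sqrt B+\|\Pi E\|\big).$$
Every coordinate of $z$ has second moment at most $C$. Hence $\mathbb E\|\Pi E\|\le C\sqrt k$.

All arms have standard deviation at most $1/\sqrt n$. In a safe round, the true gap of the played arm is therefore at most $2\kappa/\sqrt n+\sqrt{2/n}\,\|\Pi E\|$. It follows that
$$\|\Pi g\|_1-u_t^\top g\le\frac{\sqrt k}h\big(3\kappa+2\|\Pi E\|\big).$$
Sum the right side over all $qB$ choice rounds and divide by $qp$. The result has expectation at most $C(1+\kappa/\sqrt k)/h$. For large $C_2$, it is at most $0.1$ with probability $0.99$.

An unsafe round has $\|\Pi g\|_1-u_t^\top g\le2\sqrt k\|\Pi g\|$. By Cauchy–Schwarz, at most $M$ such rounds contribute at most $2\sqrt{kMq}\,\|g\|$. This is at most $0.1qp$, because $M\le cT/k$. Altogether $\Gamma\ge\|g\|_1/p-0.2\ge1/2$. $\square$

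### B.3 Proofs for Theorems 4.1 and 4.2

Regret is nonnegative. So if, with probability at least $0.8$, $g$ is typical and $R(T)\ge R_0$, then some fixed valid instance has $\mathbb ER(T)\ge0.8R_0$.

**Theorem 4.1.** Use type I with $h=C_2\max\{1,\kappa/\sqrt k\}$. Then $b$ is of order $\sqrt{dk}/\max\{\kappa,\sqrt k\}$. The condition $b\ge C_1\kappa$ holds when $\kappa\le c\kappa_\star$ with $c$ small. Lemmas B.2 and B.3 give the first claim.

For reward-adaptive contexts, use type I with block size $d-1$, $M=0$ and $h=C_2$. In each choice round, the adversary computes the incumbent of the $2^{d-1}$ arms and offers only that arm. Lemma B.2 applies because this choice is a function of the history. The proof of Lemma B.3 applies with $\kappa=0$. Since $b$ is now of order $\sqrt d$, the second claim follows. $\square$

**Theorem 4.2.** Choose $h$ so that $b=C_1\kappa$. Then $h$ is of order $\sqrt d/\kappa$, and $h\ge1$ because $\kappa\le c\sqrt d$.

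Suppose $k\ge20$, and use type II. If $\Gamma<1/2$, then (5) is at least $ch\sqrt{dkT}$. Otherwise Lemma B.2 gives regret at least $c\kappa\sqrt{dT}$. Both are at least $cd\sqrt{kT}/\kappa$, since $\kappa^2\ge\sqrt{dk}$.

Suppose $k<20$, and use type I with block size one. By (5) and Lemma B.2, with probability at least $0.85$,
$$R(T)\ge c\min\big\{h\sqrt{dT},\ T,\ Tb/\sqrt M\big\}.\tag{7}$$
With $M=0$, this proves the first claim.

For the second claim, suppose the algorithm is $(c'\sqrt d/\rho,\ c'T/\rho^4)$-safe, and apply (7) with $h=C'\rho$. Choose $C'$ large and then $c'$ small. The requirement on $b$ holds, and the right side of (7) exceeds $2\rho\sqrt{dT}$. This contradicts the assumed regret bound. $\square$

## C Analysis for I.I.D. Contexts

In this section $d\to\infty$, $L=\ln d$ and $\kappa=d^{1/12}$.

### C.1 Auxiliary Results

A *gadget* with parameters $(p,\tau,\alpha)$ uses coordinates $0,1,\dots,p$. The parameter $\theta_0^*\in[0,1]$ is fixed, and $\theta_1^*,\dots,\theta_p^*$ are independent $\mathcal N(0,\tau^2)$. We take $\sqrt d\le p\le d$ and $p\tau^2=o(1)$.

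The *twins* $\frac12(\alpha e_0\pm e_j)$ are always offered together. Every played vector is a twin, or $e_0$, or is orthogonal to the gadget's coordinates. Let $n_j=X_{jj}$ for $j\ge1$, and let $n_0$ be one plus the number of plays of $e_0$. Call a time *balanced* if $\alpha^2p\max_{j\ge1}n_j\le n_0$.

**Lemma C.1.** *With probability $1-o(1)$, the following hold at all times $t\le d^4$.*

*(i) If $t$ is balanced, then $|\hat\theta_0-\theta_0^*|\le CL\sqrt{p/n_0}$ and $|\hat\theta_j-\theta_j^*|\le CL/\sqrt{n_j}$. The twins for $j$ have standard deviation at most $\sqrt{2/n_j}$.*

*(ii) Suppose all times up to $t$ are balanced, all earlier rounds are $\kappa$-safe, and $\min_{j\ge1}n_j\ge(L\kappa/\tau)^2$. Then*
$$\hat\theta_0-\theta_0^*\le-\frac{\alpha p}{11\tau n_0}+\frac{CL}{\sqrt{n_0}}.$$

*Proof.* Let $\bar u_j$ be the sum of the signs played in coordinate $j$, divided by $4n_j$. Then $|\bar u_j|\le1$ and $X_{0j}=\alpha n_j\bar u_j$. At a balanced time, the Schur complement $\pi=X_{00}-\sum_jX_{0j}^2/n_j$ satisfies $n_0\le\pi\le X_{00}\le2n_0$. Solving $X(\hat\theta-\theta^*)=Z$ gives
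$$\hat\theta_0-\theta_0^*=\frac{Z_0-\alpha\sum_j\bar u_jZ_j}\pi,\qquad\hat\theta_j-\theta_j^*=\frac{Z_j}{n_j}-\alpha\bar u_j(\hat\theta_0-\theta_0^*).\tag{8}$$
Apply Lemma A.1 to each coordinate separately. With probability $1-o(1)$, $|Z_j|\le L\sqrt{X_{jj}}$ for all $j\ge0$ and $t\le d^4$. Substituting in (8) gives the two error bounds in (i). The variance of a twin is
$$\tfrac14\big(1/n_j+\alpha^2(1\mp\bar u_j)^2/\pi\big)\le2/n_j.$$

For (ii), compare a safely played twin of sign $u$ with the other twin. This gives $-u\hat\theta_j\le\kappa\sqrt{2/n_j}$, so by (i),
$$u\theta_j^*\ge|\theta_j^*|-C\kappa/\sqrt{n_j}.$$
Summing over the plays in coordinate $j$ gives, at time $t$,
$$\bar u_j\theta_j^*\ge|\theta_j^*|/2-C\kappa/\sqrt{n_j}\ge|\theta_j^*|/2-C\tau/L.$$
With probability $1-o(1)$, $\sum_j|\theta_j^*|\ge0.7p\tau$. Hence $\sum_j\bar u_j\theta_j^*\ge p\tau/4$.

Condition on the parameters outside the gadget. By Lemma B.1,
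$$\sum_j\bar u_jZ_j=(\tau^{-2}-1)\sum_j\bar u_j\theta_j^*+\sum_j\bar u_jG_j.$$
Given the history, the last sum is a centered Gaussian. Under the hypotheses of (ii), its variance is at most $2p\max_jn_j\le2n_0/\alpha^2$. With probability $1-o(1)$, it is within $L$ standard deviations of zero at all $t\le d^4$. Substituting in (8), with $\tau\le1/2$ and $n_0\le\pi\le2n_0$, proves (ii). $\square$

### C.2 Proof for Theorem 4.4

We use two gadgets on disjoint coordinates: a *clock*, and a *lock* whose quantities carry primes. Measure time by $m=t/d$, and put
$$m_1=8(L\kappa d)^2,\qquad m_2=\kappa^2L^6m_1.$$
For large $d$, $dm_2\le d^4$. The parameters are
$$p=\lfloor d/2\rfloor,\quad\tau=\frac1d,\quad\alpha=\frac1{L\sqrt p},\quad\theta_0^*=\Delta:=\frac{\alpha p}{300\tau m_1},$$
$$p'=\lceil\kappa^7\rceil,\quad\tau'=\frac{\sqrt{p'}}d,\quad\alpha'=\frac1{\sqrt{m_2}},\quad\theta_0^{*\prime}=\frac12.$$
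Note that $\Delta\sqrt{m_1}$ is of order $\kappa^5/L^2$. The context distribution is as follows.

| Arms | Probability |
|---|---|
| only $e_0$ | $1/d$ |
| the clock twins for $j$ | $1/d$ for each $j\le p$ |
| the lock twins for $j$, together with $e_0$ | $1/(dp')$ for each $j\le p'$ |
| $0$ and $e_0'$ (the trap) | $d^{-5}$ |
| only $0$ | the remainder |

By Chernoff and Gaussian tail bounds, the following hold with probability $1-o(1)$.

- $\|\theta^*\|\le1$, and $|\theta_j^{*\prime}|\le L\tau'$ for $j\ge1$.
- The trap does not appear up to time $m_2$, and it appears at least $T/(2d^5)$ times in total.
- For the clock, $n_0\ge m/2$ for all $m\ge m_1$. On $[m_1,m_2]$, also $n_0\le4m$ and $n_j\ge m/8$.
- Up to time $m_2$, the clock has $n_j\le m+CL$ and $n_0\ge\max\{1,m/2-CL\}$.
- Each lock context appears at least $m_1/(2p')$ times in $[m_1,2m_1]$, and at most $2m_2/p'$ times up to $m_2$.

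It follows that both gadgets are balanced up to time $m_2$, with $n_0'=1$. Assume these events, the conclusions of Lemma C.1 for both gadgets, and the conclusion of Lemma A.1 with $\delta=1/d$. Assume also that all rounds are safe. The total probability is at least $0.9-o(1)$.

**The clock forces sampling of the lock.** On $[m_1,2m_1]$, Lemma C.1(ii) gives
$$\hat\theta_0\le\Delta-\tfrac{300}{88}\Delta+o(\Delta)\le-2\Delta.$$
In a lock context, the incumbent is at least the average estimate of the two twins, which is $\alpha'\hat\theta_0'/2$. By Lemma C.1(i), this has absolute value at most $CL\sqrt{p'/m_2}=o(\Delta)$. Also, $\kappa$ times the standard deviation of $e_0$ is at most $\kappa\sqrt{2/m_1}=o(\Delta)$.

So $e_0$ is unsafe in these contexts, and a lock twin must be played. From time $2m_1$ on,
$$n_j'\ge m_1/(8p')=(L\kappa/\tau')^2.$$

**The lock becomes biased.** The quantity $\alpha'p'/\tau'$ is of order $\kappa^{3/2}/L^4$. At time $m_2$, Lemma C.1(ii) therefore gives $\hat\theta_0'<-\kappa$. The standard deviation of $e_0'$ is at most one, so $e_0'$ is unsafe in the trap.

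**The bias is permanent.** For all $m\ge m_2$, Lemma A.1 gives
$$|\hat\theta_0-\Delta|\le C\sqrt{d\ln(dm)/m}\le C\sqrt{dL/m_2}=o(\Delta).$$
The incumbent in every later lock context is thus at least $\Delta/2$.

At time $m_2$, by Lemma C.1(i), the estimate of any lock twin plus $\kappa$ standard deviations is at most $CL\tau'$. This is $o(\Delta)$, because $L\tau'\sqrt{m_1}$ is of order $L^2\kappa^{9/2}$. So the lock twins are unsafe as well.

The design matrix is block diagonal, so the lock's posterior changes only when a lock twin or $e_0'$ is played. By induction, none of these arms is played after time $m_2$. Every appearance of the trap then costs $1/2$. Hence $R(T)\ge T/(4d^5)$, with a valid $\theta^*$, with probability at least $0.9-o(1)$. Averaging over $\theta^*$ proves the theorem. $\square$
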